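# Zonotope medians and the Oja depth conjecture in dimensions three and four

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove the Oja depth conjecture in dimensions three and four, and in every dimension $d$ for samples of at most $2d+2$ points. This gives sharp bounds for Vitale's $V_j$-medians, $j\le 4$, in any dimension. The low-dimensional cases combine the recently established Mahler inequality with a result proved here: simplices uniquely solve Schneider's projection problem in $\mathbb R^3$ and $\mathbb R^4$.

## 1. Introduction

Vitale [16] observed that the $L_1$ median and the Oja median both minimize an intrinsic volume of one zonotope, and he proposed studying the whole resulting family. We ask how large the minimum can be, relative to the convex hull of the data. For the Oja median, the expected answer is the *Oja depth conjecture*, previously proved on the line and in the plane.

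The zonotope description is well suited to this question. At the sample mean the generators sum to zero, so they are the facet vectors of a polytope, and the zonotope is its projection body. Section 2 states the main result. Section 3 proves the required sharp inequality for projection bodies, and Section 4 treats small samples by a lattice-point argument. We do not settle the conjecture when both $d\ge5$ and $n>2d+2$.

## 2. A sharp bound for multivariate medians

### 2.1. Background

Let $x_1,\dots,x_n\in\mathbb R^d$ be a sample, with repetitions allowed, mean $\bar x$ and convex hull $K$. Put

$$Z(x)=[0,x_1-x]+\cdots+[0,x_n-x].$$

A *$V_j$-median* minimizes the intrinsic volume $V_j(Z(x))$. The volume of a zonotope is the sum of the absolute determinants of its generators, so

$$O(x):=\sum_{i_1<\cdots<i_d}\mathrm{vol}\,\mathrm{conv}(x,x_{i_1},\dots,x_{i_d})=\frac{\mathrm{vol}\,Z(x)}{d!}.$$

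This is Oja's objective function [9]. Chen, Devillers, Iacono, Langerman and Morin [4] conjectured that

$$\min_x O(x)\le\Big(\frac n{d+1}\Big)^d\mathrm{vol}\,K; \tag{1}$$

see also [5, Conjecture 7.17]. Mustafa, Tiwary and Werner [7] proved (1) for $d=2$. For $d\ge3$ and $\mathrm{vol}\,K=1$ they obtained the bound

$$\frac{2n^d}{2^d\,d!}-\frac{2d}{(d+1)^2(d+1)!}\binom nd+O(n^{d-1}).$$

In dimensions three and four this is about $n^3/26$ and $n^4/196$. The conjectured values are $n^3/64$ and $n^4/625$.

We use standard facts on mixed volumes from [13]. We write $h_L$ for the support function of $L$, and in a space of dimension $m$ we abbreviate $m!\,V(L_1,\dots,L_m)$ to the product $L_1\cdots L_m$. Fix $m-2$ convex bodies and let $(L,M)$ denote their product with $L$ and $M$. The Alexandrov–Fenchel inequality and its three-body form [13, Sections 7.3–7.4] are

$$(L,L)(M,M)\le (L,M)^2, \tag{2}$$

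$$(L,L)-2t(L,M)+t^2(M,M)\le0\quad\text{for } t=\frac{(L,R)}{(M,R)}, \tag{3}$$

where $(L,R)$ and $(M,R)$ are assumed positive.

We also use *Mahler's inequality*: if $0$ is interior to a convex body $K\subset\mathbb R^d$ with polar $K^\circ$, then

$$\mathrm{vol}\,K\cdot\mathrm{vol}\,K^\circ\ge\frac{(d+1)^{d+1}}{(d!)^2}. \tag{4}$$

This is classical for $d=2$. Klartag [6] showed that (4) holds if simplices maximize the isotropic constant, and that statement is proved in every dimension in the recent preprint [10]. Only part (i) of the next theorem, with its equality case, relies on (4).

### 2.2. $V_j$-medians

**Theorem 1.** *Let $1\le j\le d$, and suppose that (i) $j\le4$ or (ii) $n\le 2j+2$. Then*

$$V_j(Z(\bar x))\le j!\,\Big(\frac n{j+1}\Big)^jV_j(K). \tag{5}$$

*In particular, (1) holds if $d\le4$ or $n\le2d+2$. If $j=d\in\{2,3,4\}$ and $\mathrm{vol}\,K>0$, equality holds in (5) exactly when the sample is divided equally among the vertices of a simplex.*

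The constant cannot be lowered by replacing $\bar x$ with the median. Divide the sample equally among the vertices of a $j$-simplex $K$. If $x$ lies in its affine hull and has barycentric coordinates $\lambda_0,\dots,\lambda_j$, then $V_j(Z(x))$ equals the right side of (5) multiplied by $\sum|\lambda_i|\ge1$. Projecting any other $x$ orthogonally onto the affine hull does not increase $V_j(Z(x))$.

It suffices to prove Theorem 1 for $j=d$. Indeed, Kubota's formula expresses $V_j$ as a multiple of the mean volume of $j$-dimensional projections, and the constructions of $\bar x$, $Z(\bar x)$ and $K$ all commute with projection. We may also assume $\mathrm{vol}\,K>0$, since otherwise both sides vanish.

The following elementary bound covers $j=1$. For large $d$ it also nearly halves the leading constant of [7].

**Proposition 1.** *For every sample and $1\le j\le d$, we have $V_j(Z(\bar x))\le(n/2)^jV_j(K)$.*

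*Proof.* As above, take $j=d$ and $\bar x=0\in\mathrm{int}\,K$. A point of $Z=Z(0)/n$ has the form $z=n^{-1}\sum\theta_ix_i$ with $0\le\theta_i\le1$. If $\alpha=n^{-1}\sum\theta_i$, then $z\in\alpha K$ and $-z\in(1-\alpha)K$. Thus the radial functions satisfy

$$\rho_Z(u)\le\big(\rho_K(u)^{-1}+\rho_K(-u)^{-1}\big)^{-1}\le\tfrac12\sqrt{\rho_K(u)\rho_K(-u)}.$$

Integrate the $d$th power over the sphere and apply the Cauchy–Schwarz inequality. □

## 3. Projection bodies

### 3.1. Background

The *projection body* $\Pi C$ of a convex body $C\subset\mathbb R^d$ has support function $\mathrm{vol}_{d-1}(C|u^\perp)$ at each unit vector $u$. Schneider [12] raised the problem of maximizing the affine invariant $\mathrm{vol}(\Pi C)/(\mathrm{vol}\,C)^{d-1}$. Brannen [3] conjectured that simplices are the maximizers among all convex bodies. This fails in dimension twenty [11], but we have the following.

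**Theorem 2.** *Let $d\in\{2,3,4\}$. Every convex body $C\subset\mathbb R^d$ with interior points satisfies*

$$\mathrm{vol}(\Pi C)\le\frac{(d+1)d^d}{d!}\,(\mathrm{vol}\,C)^{d-1},$$

*with equality exactly for simplices.*

For $d=2$ this is the planar difference body inequality. To our recollection the case $d=3$ was announced in 2026 by Chen, Feng, Li, Xi and Xu, and we claim no priority for it. Our proof treats all three dimensions together.

The proof uses a measure on polytopes which, for symmetric $C$, is proportional to the law of the typical cell of a Poisson hyperplane tessellation [14]. Bounding mixed volumes by an inclusion in an auxiliary space is in the spirit of Rogers and Shephard and, as we recall it, of the recent work of Kotrbatý and Mouamine on Godbersen's conjecture.

### 3.2. An array of mixed volumes

Let $C$ be a $d$-polytope, $d\ge2$, scaled so that $C^d=d!\,\mathrm{vol}\,C=1$. Let $w_1,\dots,w_N$ be its outer facet normals, with $\|w_i\|$ equal to $(d-1)!$ times the facet area. Then $\sum w_i=0$, and

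$$\phi(L):=\sum_ih_L(w_i)=C^{d-1}L.$$

The zonotope $Z=\sum[0,w_i]$ equals $(d-1)!\,\Pi C$, so the inequality to be proved is

$$\mathrm{vol}\,Z\le d+1. \tag{6}$$

For $z\in\mathbb R^d$ and $\xi\in\mathbb R^N$, put

$$Wz=(\langle w_i,z\rangle)_{i\le N},\qquad s(\xi)=\sum_i\xi_i,\qquad P(\xi)=\{z:Wz\le\xi\}.$$

Then $s(Wz)=0$ and $P(\xi+Wz)=P(\xi)+z$. The vector $c=(h_C(w_i))_i$ satisfies $s(c)=1$ and $P(c)=C$.

Choose a linear complement $E$ of $W\mathbb R^d$ that contains $c$, and let $\pi$ be the projection onto $E$ along $W\mathbb R^d$. Normalize Lebesgue measure on $E$ so that the substitution $\xi=\eta-Wz$ gives $d\xi=d\eta\,dz$. On the cone $\pi(\mathbb R_+^N)=\{\eta\in E:P(\eta)\ne\emptyset\}$ define

$$dQ(\eta)=e^{-s(\eta)}\,d\eta.$$

This measure is finite, since the cone has a compact section $\{s=1\}$. The polytope $P(\eta)$ is $d$-dimensional in the interior of the cone.

Write $P=P(\eta)$ and $P'=P(\eta')$. For nonnegative integers with $i+j+k=d$, set

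$$M(i,j,k)=\iint\frac{P^iP'^jC^k}{i!\,j!}\,dQ(\eta)\,dQ(\eta'),\qquad m_j=\int\frac{P^jC^{d-j}}{j!}\,dQ,$$

and let $a_i=M(i,d-i,0)$. All these numbers are positive, and $m_0$ is the total mass of $Q$. Clearly

$$M(i,j,k)=M(j,i,k),\qquad a_i=a_{d-i},\qquad M(0,j,d-j)=m_0m_j.$$

**Lemma 1.** *We have $m_d=m_{d-1}=1$, $a_0=m_0$, $a_1=m_1$, and*

$$\mathrm{vol}\,Z=a_0+a_1+\cdots+a_d. \tag{7}$$

*Proof.* Since $z\in P(\eta)$ means $\eta-Wz\ge0$,

$$m_d=\int\mathrm{vol}\,P\,dQ=\int_{\mathbb R^N_+}e^{-s(\xi)}d\xi=1.$$

Hence $a_0=m_0$.

Let $F_i(\xi)$ be the $(d-1)$-volume of $\{z\in P(\xi):\langle w_i,z\rangle=\xi_i\}$. It depends only on $\pi\xi$. Slicing $P(\eta)$ orthogonally to $w_i$ gives

$$\|w_i\|\,\mathrm{vol}\,P(\eta)=\int_0^\infty F_i(\eta-\tau e_i)\,d\tau,$$

where $e_i$ is the $i$th coordinate vector. Integrate against $e^{-s(\eta)}d\eta$ and translate $\eta$ by $\tau\pi e_i$. This produces a factor $e^{-\tau}$, and therefore $\int F_i\,dQ=\|w_i\|$. Consequently, for every convex body $L$,

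$$\int\frac{P^{d-1}L}{(d-1)!}\,dQ=\sum_i\frac{h_L(w_i)}{\|w_i\|}\int F_i\,dQ=C^{d-1}L.$$

Taking $L=C$ gives $m_{d-1}=1$. Taking $L=P'$ and integrating gives $a_1=m_1$.

It remains to prove (7). By the polynomial expansion of volume,

$$\sum_ia_i=\iint\mathrm{vol}(P+P')\,dQ\,dQ=\iiint\mathbf 1\{z\in P+P'\}\,e^{-s(\eta)-s(\eta')}\,dz\,d\eta'\,d\eta.$$

For fixed $\eta$, substitute $\zeta=\eta+\eta'-Wz$, so that $d\zeta=d\eta'\,dz$ and $s(\zeta)=s(\eta)+s(\eta')$. The condition $z\in P+P'$ says that $0\le\eta-Wp\le\zeta$ for some $p$. Equivalently, $\zeta\ge0$ and $\eta\in\sum_i[0,\zeta_i\pi e_i]$. Thus

$$\sum_ia_i=\int_{\mathbb R_+^N}e^{-s(\zeta)}\sum_{|T|=N-d}|\det(\pi e_i)_{i\in T}|\prod_{i\in T}\zeta_i\,d\zeta=\sum_{|T|=N-d}|\det(\pi e_i)_{i\in T}|.$$

Consider the parallelepiped in $\mathbb R^N$ spanned by the $e_i$, $i\in T$, and the columns of $W$. Its volume is $|\det(\pi e_i)_{i\in T}|$ in the coordinates $(\eta,z)$, and $|\det(w_i)_{i\notin T}|$ in the standard coordinates. The last sum is therefore $\mathrm{vol}\,Z$. □

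If $C$ is a simplex, affine invariance lets us take the $w_i$ to be $-e_1,\dots,-e_d$ and $e_1+\dots+e_d$, and (6) is an equality. Assume now that $r=N-d-1\ge1$.

**Lemma 2.** *There are convex bodies $X,Y,A$ in a space of dimension $2r+d$ such that $A\subset X\cap Y$ and*

$$M(i,j,k)=X^{r+i}\,Y^{r+j}A^k.$$

*Proof.* Let $E_0=E\cap\{s=0\}$, which has dimension $r$. Write $\eta=\tau(c+y)$ with $\tau>0$ and $y\in E_0$, and normalize $dy$ so that $d\eta=\tau^r\,d\tau\,dy$. In $E_0\times E_0\times\mathbb R^d$, put

$$X=\{(y,0,z):z\in P(c+y)\},\qquad Y=\{(0,y',z):z\in P(c+y')\},$$

and $A=\{(0,0)\}\times C$. Both $X$ and $Y$ are affine images of the simplex $\{\xi\ge0:s(\xi)=1\}$, and both contain $A$. For $\alpha,\beta,\gamma>0$, Fubini's theorem gives

$$\mathrm{vol}(\alpha X+\beta Y+\gamma A)=\alpha^r\beta^r\iint\mathrm{vol}\big(\alpha P(c+y)+\beta P(c+y')+\gamma C\big)\,dy\,dy',$$

where the integral is over nonempty fibers. Comparing coefficients,

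$$X^{r+i}Y^{r+j}A^k=\frac{(r+i)!\,(r+j)!}{i!\,j!}\iint P(c+y)^iP(c+y')^jC^k\,dy\,dy'.$$

This equals $M(i,j,k)$, because $P(\eta)=\tau P(c+y)$ and $\int_0^\infty\tau^{r+i}e^{-\tau}d\tau=(r+i)!$. □

By monotonicity of mixed volumes, replacing a factor $A$ by $Y$ cannot decrease $M$. In particular,

$$a_0=m_0\le a_1=m_1\le m_2\le\cdots\le m_d=1. \tag{8}$$

### 3.3. The sharp inequalities

*Proof of Theorem 2.* First let $C$ be a polytope as above. For $d=2$ and $d=3$, equations (7) and (8) give, respectively,

$$\mathrm{vol}\,Z=2a_0+a_1\le2a_0+1,\qquad \mathrm{vol}\,Z=2a_0+2a_1\le2a_0+2. \tag{9}$$

Since $a_0\le1$, this proves (6) in these dimensions.

Let $d=4$, so that $\mathrm{vol}\,Z=2a_0+2a_1+a_2$. We need two estimates for $a_2$.

First, (2) applied to $X,Y$ with fixed factors $X^rY^{r+2}$ gives

$$a_0a_2\le a_1^2\le1. \tag{10}$$

For the second estimate, put

$$u=M(1,2,1)=M(2,1,1),\qquad v=M(1,1,2),\qquad t=v/u.$$

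Monotonicity gives $u\le a_1$. Apply (3) with $(L,M,R)=(A,Y,X)$ and fixed factors $X^rY^{r+1}A$. After division by $m_0$, it reads

$$m_1-2tm_2+t^2m_3\le0.$$

Since $m_2\le m_3=1$, it follows that $a_1\le2t-t^2$. Next apply (2) to $X+Y$ and $A$, with fixed factors $X^{r+1}Y^{r+1}$:

$$(2a_1+2a_2)\,v\le(2u)^2.$$

Therefore $a_1+a_2\le2u/t\le2a_1/t\le4-2t$. Adding the bound for $a_1$, we get

$$2a_1+a_2\le4-t^2\le4. \tag{11}$$

Together, (10) and (11) yield

$$\mathrm{vol}\,Z\le\min\Big\{2a_0+4-t^2,\ \ 5-\frac{(1-a_0)(2a_0-1)}{a_0}\Big\}. \tag{12}$$

The first expression is less than $5$ if $a_0\le\frac12$, and the second is at most $5$ if $\frac12\le a_0\le1$. This proves (6). The inequality for all convex bodies follows by continuity.

*Equality.* Suppose that $C_*$ is an equality case with $C_*^d=1$. Approximate it by polytopes $C$ with $C^d=1$, so that $\mathrm{vol}\,Z\to d+1$. We may take these polytopes not to be simplices.

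We claim that $a_0\to1$. For $d\le3$ this follows from (9). For $d=4$, the inequalities $2t\ge a_1\ge a_0$ bound the first expression in (12) by $2a_0+4-a_0^2/4$. Any limit point of $a_0$ must therefore exceed $\frac12$, and the second expression then forces it to be $1$.

The set $\{\eta:P(\eta)\ne\emptyset\}$ has total $Q$-mass $a_0$. For any convex body $L$, the translates $z+L$ contained in $P(\eta)$ correspond to the points $z$ of $P(\eta-(h_L(w_i))_i)$. Hence

$$Q\{P\text{ contains a translate of }L\}=a_0e^{-\phi(L)}. \tag{13}$$

Let $\rho$ be the largest number such that $P$ contains a translate of $\rho C$. By (13), $Q\{\rho\ge\tau\}=a_0e^{-\tau}$. Also $\phi(P)\ge\rho$, and

$$\int(\phi(P)-\rho)\,dQ=a_1-a_0\longrightarrow0. \tag{14}$$

Fix a convex body $L$ with $C_*^{d-1}L=1$, and let $\varepsilon>0$. Since $\phi(L)\to1$, equation (13) shows that the event

$$\{P\text{ contains a translate of }L,\ \ \rho<1+\varepsilon\}$$

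has $Q$-measure bounded away from zero for $C$ close to $C_*$. By (14), we can choose $P$ in this event with $\phi(P)-\rho\to0$. Translate so that $\rho C\subset P$. Then $\phi(P)\ge\phi(L)$ shows that every limit point of $\rho$ lies in $[1,1+\varepsilon]$. The bodies $P$ stay bounded, because $\phi(P)$ does and $C_*$ has interior points.

Pass to a subsequential limit, and then let $\varepsilon\to0$ along a further subsequence. We obtain a body $P_*$ that contains $C_*$ and a translate $L+z$, with $C_*^{d-1}P_*=1$. Both inclusions preserve the mixed volume with $C_*^{d-1}$. Hence

$$h_{L+z}=h_{P_*}=h_{C_*}\quad\text{on the support of the surface area measure of }C_*.$$

That support contains all normals at regular boundary points, so $C_*$ is the intersection of its supporting halfspaces with these normals. The same is true of any intersection of two translates of $C_*$, and of any dilate of such an intersection.

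Take $L$ to be such an intersection with interior points, dilated so that $C_*^{d-1}L=1$. Then $L+z=C_*$. Thus every full-dimensional intersection of two translates of $C_*$ is homothetic to $C_*$. By the Rogers–Shephard characterization [13, Section 10.1], $C_*$ is a simplex. □

*Proof of Theorem 1(i).* Let $j=d\in\{2,3,4\}$ and $\bar x=0\in\mathrm{int}\,K$. Among the vectors $x_i/n$, discard those equal to zero and add together those on a common ray. The resulting vectors $w_1,\dots,w_N$ span $\mathbb R^d$ and sum to zero, and $Z=\sum[0,w_i]=Z(0)/n$.

By Minkowski's existence theorem, there is a polytope $C$ with outer normals $w_i$ and facet areas $\|w_i\|/(d-1)!$. Without the normalization $C^d=1$, inequality (6) reads $\mathrm{vol}\,Z\le(d+1)(C^d)^{d-1}$. Minkowski's first inequality then gives, for every convex body $L$,

$$d!\,\mathrm{vol}\,L\cdot\mathrm{vol}\,Z\le(d+1)(C^d)^{d-1}L^d\le(d+1)(C^{d-1}L)^d. \tag{15}$$

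Take $L=K^\circ$. Since $x_i\in K$,

$$C^{d-1}K^\circ=\frac1n\sum_{i=1}^nh_{K^\circ}(x_i)\le1. \tag{16}$$

Combining (15), (16) and (4), we obtain

$$\mathrm{vol}\,Z\le\frac{d+1}{d!\,\mathrm{vol}\,K^\circ}\le\frac{d!}{(d+1)^d}\,\mathrm{vol}\,K,$$

which is (5).

Suppose that equality holds. By (15), $C$ is a simplex and $K^\circ$ is homothetic to it. So $K$ is a simplex whose vertices lie on the rays of the $w_i$. Equality in (16) puts every sample point on the boundary of $K$, and hence at a vertex. If the vertices carry proportions $p_0,\dots,p_d$, then

$$\mathrm{vol}\,Z=(d+1)!\,p_0\cdots p_d\,\mathrm{vol}\,K.$$

This attains the bound exactly when the proportions are equal. □

## 4. Small samples in arbitrary dimension

The remaining case follows from a bound on the total volume of the simplices spanned by the data. For an index set $S$, write $x_S=\{x_i:i\in S\}$.

**Theorem 3.** *For any $n\ge d+1$ points in $\mathbb R^d$ with convex hull $K$,*

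$$\sum_{|S|=d+1}\mathrm{vol}\,\mathrm{conv}\,x_S\le2^{\,n-d-1}\,\mathrm{vol}\,K.$$

The lattice-point bound behind this inequality is implicit in Beukers' work [2] on independent Mellin–Barnes solutions of hypergeometric systems; see also [8] for $n=d+3$. We give a direct proof. It adapts a fact from [15]: a chamber formula for a partition function remains valid on the chamber enlarged by a zonotope.

We use Brion's theorem [1, Chapter VIII]. It states that the lattice-point generating function of a rational polyhedron without lines equals, as a rational function, the sum of those of its tangent cones at the vertices.

*Proof.* The case $n=d+1$ is trivial, so let $r=n-d-1\ge1$. By continuity, assume that the points are rational and in general position.

The integer vectors of the form $(f(x_i))_i$, with $f$ affine, form a primitive sublattice of $\mathbb Z^n$ of rank $d+1$. Let $G:\mathbb Z^n\to\mathbb Z^r$ be the quotient map, extended linearly, and put $g_i=Ge_i$. Then $\sum g_i=0$, so the zonotope $D=\sum[0,g_i]$ is symmetric about the origin. By the identity for complementary minors, there is a constant $\kappa>0$ such that

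$$|\det g_T|=\kappa\,\mathrm{vol}\,\mathrm{conv}\,x_{T^c}\qquad(|T|=r).$$

In particular, $\mathrm{vol}\,D$ is $\kappa$ times the sum in the theorem.

Choose $\omega\in\mathbb Q^n$ such that $\eta=G\omega$ is not in the span of any $r-1$ of the $g_i$. Let $\mathcal T$ consist of the $r$-sets $T$ for which $\eta$ is a positive combination of the $g_i$, $i\in T$. This condition says that some affine function equals $\omega_i$ at $x_i$ for $i\notin T$ and is smaller than $\omega_i$ there for $i\in T$. The complements of these sets therefore index the lower facets of the lifted points $(x_i,\omega_i)$, and they triangulate $K$. Hence

$$N:=\sum_{T\in\mathcal T}|\det g_T|=\kappa\,\mathrm{vol}\,K.$$

We must show that $2^{-r}\mathrm{vol}\,D\le N$.

For $t\in(0,1)^n$ and $\chi\in\mathbb Z^r$, define

$$k_t(\chi)=\sum_{\xi\in\mathbb Z_{\ge0}^n,\ G\xi=\chi}t^\xi.$$

Suppose that $\chi\in\mathrm{int}\,D$. For small rational $\delta>0$ we can write $\delta\eta-\chi=G\epsilon$ with rational $\epsilon\in(0,1)^n$. The integer points of the polyhedron

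$$\{\xi\in\mathbb R^n:\xi\ge-\epsilon,\ G\xi=\chi\}$$

are exactly those counted by $k_t(\chi)$. This polyhedron is a translate of $\{\xi\ge0:G\xi=\delta\eta\}$, so its vertices are indexed by $\mathcal T$. The integer points of the tangent cone at $T$ are those with $G\xi=\chi$ and $\xi_i\ge0$ for $i\notin T$.

Let

$$\Omega_T=\{\zeta\in(\mathbb C^*)^r:\zeta^{g_i}=t_i\text{ for all }i\in T\},$$

a set of $|\det g_T|$ points. For $\psi\in\mathbb Z^r$, the average of $\zeta^\psi$ over $\Omega_T$ is $\prod_{i\in T}t_i^{b_i}$ if $\psi=\sum_{i\in T}b_ig_i$ with integers $b_i$, and is zero otherwise. Use this to sum over each tangent cone. Brion's theorem then gives, for generic $t$,

$$k_t(\chi)=\sum_{T\in\mathcal T}\frac1{|\det g_T|}\sum_{\zeta\in\Omega_T}\frac{\zeta^\chi}{\prod_{i\notin T}(1-t_i\zeta^{-g_i})}.$$

Thus, on $\mathbb Z^r\cap\mathrm{int}\,D$, the function $k_t$ is a linear combination of $N$ exponentials $\chi\mapsto\zeta^\chi$.

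By averaging over translations, some translate of $\frac12\,\mathrm{int}\,D$ contains a set $B$ of at least $2^{-r}\mathrm{vol}\,D$ lattice points. Differences of points of $B$ lie in $\mathrm{int}\,D$. The matrix

$$\big(k_t(\chi-\chi')\big)_{\chi,\chi'\in B}$$

is therefore a sum of $N$ matrices of rank at most one. As $t\to0$ through generic values, it tends to the identity matrix. Hence $|B|\le N$. □

*Proof of Theorem 1(ii).* Take $j=d$ and $\mathrm{vol}\,K>0$, so that $\lambda=n/(d+1)\in[1,2]$. The function $O$ is convex, so Theorem 3 gives

$$O(\bar x)\le\frac1n\sum_iO(x_i)=\frac{d+1}n\sum_{|S|=d+1}\mathrm{vol}\,\mathrm{conv}\,x_S\le\lambda^{-1}\,2^{(\lambda-1)(d+1)}\,\mathrm{vol}\,K.$$

Since $2^{\lambda-1}\le\lambda$ on $[1,2]$, the right side is at most $\lambda^d\,\mathrm{vol}\,K$. □

**Remarks**

(1) Approximation by empirical measures gives a population version of Theorem 1(i). If $d\le4$ and $X_1,\dots,X_d$ are independent copies of a random point $X$ of a convex body $K\subset\mathbb R^d$, then

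$$E\,\mathrm{vol}\,\mathrm{conv}(EX,X_1,\dots,X_d)\le\frac{d!}{(d+1)^d}\,\mathrm{vol}\,K.$$

(2) Lemmas 1 and 2 hold in all dimensions, and (15) and (16) yield the Oja depth conjecture wherever Brannen's inequality holds. By [11] this route cannot cover every dimension. A general proof along these lines would have to offset an excess in the projection inequality by the surplus in Mahler's inequality.

## References

[1] Barvinok, A. (2002). *A Course in Convexity*. Amer. Math. Soc., Providence.

[2] Beukers, F. (2016). Monodromy of A-hypergeometric functions. *J. Reine Angew. Math.* **718**.

[3] Brannen, N. S. (1996). Volumes of projection bodies. *Mathematika* **43**.

[4] Chen, D., Devillers, O., Iacono, J., Langerman, S. and Morin, P. (2013). Oja centers and centers of gravity. *Comput. Geom.* **46**.

[5] De Loera, J. A., Goaoc, X., Meunier, F. and Mustafa, N. H. (2019). The discrete yet ubiquitous theorems of Carathéodory, Helly, Sperner, Tucker, and Tverberg. *Bull. Amer. Math. Soc.* **56**. arXiv:1706.05975.

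[6] Klartag, B. (2018). Isotropic constants and Mahler volumes. *Adv. Math.* **330**.

[7] Mustafa, N. H., Tiwary, H. R. and Werner, D. (2014). A proof of the Oja depth conjecture in the plane. *Comput. Geom.* **47**.

[8] Nilsson, L. and Passare, M. (2010). Discriminant coamoebas in dimension two. *J. Commut. Algebra* **2**.

[9] Oja, H. (1983). Descriptive statistics for multivariate distributions. *Statist. Probab. Lett.* **1**.

[10] OpenAI (2026). A sharp entropy bound and the simplex inequality for isotropic constants. Preprint, github.com/openai/math.

[11] OpenAI (2026). A product counterexample to the simplex maximum for projection-body volume. Preprint, github.com/openai/math.

[12] Schneider, R. (1982). Random hyperplanes meeting a convex body. *Z. Wahrsch. Verw. Gebiete* **61**.

[13] Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press.

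[14] Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*. Springer, Berlin.

[15] Szenes, A. and Vergne, M. (2003). Residue formulae for vector partitions and Euler–MacLaurin sums. *Adv. in Appl. Math.* **30**.

[16] Vitale, R. A. (2007). Multivariate medians and measure-symmetrization. *IMS Lecture Notes Monogr. Ser.* **54**. arXiv:0708.1070.
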